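# Third order convergence at singular zeros of holomorphic operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third order methods of Kou, Li and Wang can lose their order when the derivative at the solution is not invertible. We enlarge their family so that it retains order three at singular zeros of holomorphic operators between complex Banach spaces. A step uses one first derivative and $N$ values of the operator. On a bounded branch of the inverse with ramification index $m$, every residual order $p$ with $1<p<(N+1)/m$ is attained. In dimension $2N+1$, no deterministic step without memory that takes its derivative at the current point can guarantee an exponent above $(N+1)/m$.

An adaptive version needs no information about the singularity. It converges with order three to any isolated zero at which the derivative is Fredholm of index zero, whatever the corank and multiplicity, from an open dense subset of a ball. For a square polynomial system whose Jacobian determinant is not identically zero, it converges with order three from almost every complex starting point whose Newton path is bounded, even if the zeros are not isolated. Exact arithmetic is assumed.

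**AMS (MOS) Subject Classification Codes:** 65H10, 65J15, 65H20, 47J25

**Key Words:** Third order methods, Banach space, singular zero, local convergence, convergence ball, optimal order.

## 1. Introduction

We consider the approximation of a solution $x^\star$ of

$$F(x)=0, \tag{1.1}$$

where $F$ maps an open subset $D$ of a Banach space $X$ into a Banach space $Y$. Kou, Li and Wang [14] proposed, for scalar equations and $\theta\ne0$, the third order family

$$\begin{aligned} y_n&=x_n-\theta F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=x_n-\theta^{-2}F'(x_n)^{-1}\big[(\theta^2+\theta-1)F(x_n)+F(y_n)\big].\end{aligned} \tag{1.2}$$

Its attraction is that a second value of $F$ does the work of a second derivative. Chun, Stănică and Neta [4] gave a semilocal analysis in Banach spaces, and Argyros and Khattri [1] studied the convergence ball. The analysis in [1] assumes that $F'(x^\star)$ is invertible. Without this assumption the order is lost: for $F(x)=x^2$, method (1.2) gives $x_{n+1}=\frac38x_n$ for every $\theta$. We ask whether a method of the same kind can keep its order, and essentially a full convergence ball, at a singular solution.

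Under regularity assumptions on the first nonvanishing higher derivative, Newton's method converges linearly from suitable starlike sets [5, 7, 10]. Without them it can behave chaotically or diverge [8]. Kelley and Suresh [13] and Kelley [12] obtained superlinear convergence for special classes of singularities, the latter at the cost of (1.2).

Deflation [6, 9, 15] restores quadratic convergence in finite dimension, but it uses higher derivatives and determines ranks. The endgame of Morgan, Sommese and Wampler [16] extrapolates a fractional power series along a homotopy path. Recently Karapetyants, Kolmogorov and Zapata [11] gave a superlinear endgame for polynomial systems of corank one. We know of no earlier theorem giving an order above one at arbitrary corank and multiplicity from one first derivative and a dimension-independent number of values of $F$ per step.

Our methods repeat the difference quotient contained in (1.2). Take a point $x$, a polynomial $\eta:\mathbb C\to Y$ with $\eta(0)=F(x)$, an integer $N\ge1$ and $\theta\ne0$. Put $c_1=F'(x)^{-1}\eta'(0)$ and, for $j=2,\dots,N$,

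$$\theta_j=\theta^{2^{N-j}},\qquad y_j=x+\sum_{i=1}^{j-1}\theta_j^{\,i}c_i,\qquad c_j=\theta_j^{-j}F'(x)^{-1}\big(\eta(\theta_j)-F(y_j)\big). \tag{1.3}$$

This uses one derivative and $N$ values of $F$, counting $F(x)$. For an integer $m\ge1$ and a number $p>1$, define

$$x_{n+1}=x_n+\sum_{j=1}^N h_n^{\,j}c_j,\qquad h_n=1-\|F(x_n)\|^{(p-1)/m}, \tag{1.4}$$

where (1.3) is applied with $x=x_n$, $\eta(h)=(1-h)^mF(x_n)$ and $\theta=\|F(x_n)\|^{N+2}$. Taking $m=1$ and $N=2$, with $h_n=1$ and a fixed $\theta$ instead, gives exactly (1.2).

A sequence has *residual order* $p$ if $\|F(x_{n+1})\|=O(\|F(x_n)\|^p)$. In our convergence theorems the error is bounded by a fixed power of the residual, so the iterates also have R-order at least $p$. For holomorphic $F$, in exact arithmetic, we prove three results.

1. On a branch of $F^{-1}$ of index $m$, as defined in Section 2, method (1.4) has residual order $p$ whenever $1<p<(N+1)/m$ (Theorem 2).
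2. An adaptive version has order three at every isolated zero with Fredholm derivative of index zero, from an open dense subset of a ball. For square polynomial systems with $\det F'\not\equiv0$, it has order three from almost every start with a bounded Newton path (Theorem 7).
3. In dimension $2N+1$, no deterministic step using only the derivative at the current point and $N$ values of $F$ can guarantee a residual exponent above $(N+1)/m$ (Theorem 9).

Two ideas come from earlier work. The substitution $t=s^m$, which makes a singular path analytic, is the basis of [16]. It is also used for central paths in optimization [2], and with $m=2$ it yields the high order interior point methods of Stoer, Wechs and Mizuno [18]. Stopping slightly short of the predicted solution, as $h_n$ does, appears in [13]. What we add is that the substitution works uniformly on an open cone of residuals. The iterates need only stay in that cone, and this gives the sharp count of evaluations.

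Section 2 contains the local analysis of (1.4). Section 3 constructs the branches and treats the adaptive method. Section 4 proves optimality, and Section 5 gives examples.

## 2. Local Convergence

From now on $X$ and $Y$ are complex Banach spaces and $F$ is holomorphic. We write $U(x,\rho)$ for the open ball with centre $x$ and radius $\rho$. Standard facts on holomorphic maps in Banach spaces can be found in [17]. We use the following conditions **(C)**.

**C₁:** On a convex set $D_0\subset D$ we have $\|F'(x)\|\le L$ and $\|F'(x)-F'(y)\|\le K\|x-y\|$.

**C₂:** There are an integer $m\ge1$, a vector $v\in Y$, numbers $r>0$ and $0<\delta\le\|v\|/2$, and a bounded holomorphic map
$$\Gamma:\{s\in\mathbb C:0<|s|<r\}\times U(v,\delta)\to D$$
such that $F(\Gamma(s,w))=s^mw$ and $F'(\Gamma(s,w))$ is invertible.

**C₃:** For some $\rho>0$, all the balls $U(\Gamma(s,w),\rho)$ lie in $D_0$.

We call such a $\Gamma$ a *branch of index $m$*. Section 3 shows that branches exist at every isolated zero with Fredholm derivative of index zero.

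The singularity of $\Gamma(\cdot,w)$ at $s=0$ is removable, and $\Gamma(0,w)$ is a zero of $F$. Invertibility of $F'$ at that zero is not assumed. Differentiation in $w$ gives $\partial_w\Gamma=s^mF'(\Gamma)^{-1}$. The Cauchy estimates and the Schwarz lemma therefore show that, for $w\in U(v,\delta/2)$,

$$\|\Gamma(s,w)-\Gamma(0,v)\|\le C\big(|s|+\|w-v\|\big),\qquad \|F'(\Gamma(s,w))^{-1}\|\le C|s|^{-m}. \tag{2.1}$$

We first show that (1.3) recovers one Taylor coefficient from each value of $F$.

**Lemma 1.** *Assume* C₁. *Suppose that $U(x,\rho)\subset D_0$ and $\|F'(x)^{-1}\|\le\Lambda$, where $\Lambda\ge1$. Let $\xi(h)=x+\sum_{j\ge1}\xi_jh^j$ be holomorphic for $|h|<1$, with $\|\xi(h)-x\|\le A$ and $F(\xi(h))=\eta(h)$. There are $\kappa,C>0$, depending only on $N,A,K,\rho$, such that if $0<\Lambda\theta\le\kappa$, then* (1.3) *is well defined and*
$$\|c_j-\xi_j\|\le C\Lambda\theta\qquad(1\le j\le N).$$

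*Proof.* We have $\|\xi_j\|\le A$, and $c_1=\xi_1$ by the chain rule. We prove by induction that $c_j-\xi_j=O(\Lambda\theta_j)$ for $j\ge2$. Put

$$d_j=\theta_j^{-j}\big(\xi(\theta_j)-y_j\big)=\xi_j+\sum_{i>j}\theta_j^{\,i-j}\xi_i+\sum_{2\le i<j}\theta_j^{\,i-j}(\xi_i-c_i).$$

The first sum is $O(\theta_j)$. For $i<j$ we have
$$\theta_j^{\,i-j}\theta_i=\theta_j^{\,2^{j-i}-(j-i)}\le\theta_j,$$
so the second sum is $O(\Lambda\theta_j)$ by the induction hypothesis. Thus $d_j=\xi_j+O(\Lambda\theta_j)$, and in particular $d_j=O(1)$.

Both $y_j$ and $\xi(\theta_j)$ are within $O(\theta_j)$ of $x$. They lie in $U(x,\rho)$ if $\kappa$ is small. By C₁,

$$c_j=F'(x)^{-1}\int_0^1F'\big(y_j+\tau(\xi(\theta_j)-y_j)\big)\,d_j\,d\tau=d_j+O(\Lambda\theta_j).$$

This completes the induction, and $\theta_j\le\theta$ gives the assertion. □

**Theorem 2.** *Suppose that the conditions* **(C)** *hold and that $1<p<(N+1)/m$. Put $\sigma=N+1-mp$. There are $\bar s,C>0$ with the following property. If*
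$$x_0=\Gamma(s_0,w_0),\qquad 0<|s_0|<\bar s,\qquad w_0\in U(v,\delta/4),$$
*then method* (1.4) *is well defined, remains on $\Gamma$ and converges to a zero $x^\star$ of $F$. For every $n\ge0$,*

$$\left|\frac{\|F(x_{n+1})\|}{\|F(x_n)\|^p}-1\right|\le C\|F(x_n)\|^{\sigma/m},\qquad \|x_n-x^\star\|\le C\|F(x_n)\|^{1/m}. \tag{2.2}$$

*The constants depend only on $m,N,p,K,L,r,\delta,\rho,\|v\|$ and the diameter of the image of $\Gamma$. In particular, one derivative and $3m$ values of $F$ per step give order three.*

*Proof.* Consider one step $x\mapsto x_+$ from $x=\Gamma(s,w)$, where $w\in U(v,\delta/2)$ and $|s|\le r/4$ is small. The norm $\|F(x)\|=|s|^m\|w\|$ is comparable to $|s|^m$.

The curve $\xi(h)=\Gamma((1-h)s,w)$ is holomorphic and uniformly bounded for $|h|\le r/(2|s|)$. It satisfies $F(\xi(h))=(1-h)^mF(x)$, and its Taylor coefficients obey

$$\|\xi_j\|\le C(2|s|/r)^j. \tag{2.3}$$

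By (2.1), Lemma 1 applies with $\Lambda\theta=O(|s|^{m(N+1)})$. Let $h\in(0,1)$ be the number in (1.4), and put $s_+=(1-h)s$. Then $|s_+|$ is comparable to $|s|^p$. Lemma 1 and (2.3) give

$$\|x_+-\Gamma(s_+,w)\|\le C|s|^{N+1},\qquad \|x_+-x\|\le C|s|. \tag{2.4}$$

We show that $x_+$ lies on the branch. Let $z(\tau)$, $0\le\tau\le1$, be the segment from $\Gamma(s_+,w)$ to $x_+$. It lies in $D_0$ by C₃. Put $w(\tau)=s_+^{-m}F(z(\tau))$. By C₁ and (2.4),

$$\|w(\tau)-w\|\le C|s|^{N+1-mp}=C|s|^\sigma, \tag{2.5}$$

so $w(\tau)\in U(v,\delta)$ when $s$ is small.

The curves $z(\tau)$ and $\Gamma(s_+,w(\tau))$ have the same image under $F$ and agree at $\tau=0$. The set of $\tau$ where they agree is closed. It is also open, because $F$ is locally injective at each point of the branch. Hence $x_+=\Gamma(s_+,w_+)$ with $w_+=w(1)$.

Choose $\bar s$ so small that these estimates hold for $|s|<\bar s$, that $|s_+|\le|s|/2$, and that
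$$C\sum_{n\ge0}(2^{-n}\bar s)^\sigma<\delta/4.$$
By induction, $x_n=\Gamma(s_n,w_n)$ with $0<|s_{n+1}|\le|s_n|/2$ and $w_n\in U(v,\delta/2)$.

By (2.4), the sequence converges to a point $x^\star$ with $\|x_n-x^\star\|\le C|s_n|$. This point lies in $D_0$ by C₃, and it is a zero of $F$. Finally,
$$\|F(x_{n+1})\|=\|F(x_n)\|^p\,\frac{\|w_{n+1}\|}{\|w_n\|},$$
so (2.5) gives the first estimate in (2.2). □

**Remark 3.**

(1) For $m=N=2$ the cost is that of (1.2). Every order below $3/2$ is then attained on any branch of index two, whatever the corank.

(2) A branch of index $m$ gives one of index $km$ on replacing $s$ by $s^k$. It is therefore enough to know a multiple of the index.

(3) If $F$ is the complexification of a real operator and $x_0$ is real, all the iterates in Theorem 2 are real.

## 3. Convergence Ball

We now remove the need to know $m$ and to start far down a branch. We work in either of two settings.

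**(I)** The point $x^\star$ is an isolated zero of $F$, and $F'(x^\star)$ is Fredholm of index zero.

**(P)** $F:\mathbb C^d\to\mathbb C^d$ is a polynomial map and $\det F'\not\equiv0$.

The Fredholm condition is automatic when $X=Y=\mathbb C^d$. It also holds when $F'(x^\star)$ is a compact perturbation of an invertible operator.

We use three standard facts from finite-dimensional complex analysis [3].

- If $f,f_0$ are holomorphic maps into $\mathbb C^k$ near a closed ball of $\mathbb C^k$, and $|f-f_0|<|f_0|$ on its boundary, then they have the same finite number of zeros inside, counted with multiplicity (Rouché's theorem).
- An isolated zero has multiplicity one exactly when the Jacobian determinant does not vanish there.
- Let $f:\Omega\to\Omega'$ be a proper holomorphic map between open subsets of $\mathbb C^k$, with $\Omega'$ connected, and let $g$ be holomorphic on $\Omega$. The elementary symmetric functions of the values of $g$ on $f^{-1}(y)$, counted with multiplicity, are holomorphic in $y$.

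**Lemma 4.** *In both settings there are open sets $W\subset D$ and $V\supset F(W)$, an integer $\mu\ge1$ and a holomorphic function $\Delta\not\equiv0$ on $V$ such that, over $\{\Delta\ne0\}$, the map $F|_W$ is a $\mu$-sheeted covering with invertible derivative.*

*In case* (I), *$V$ is a ball about $0$, $\Delta$ is bounded, and $W$ is an arbitrarily small neighbourhood of $x^\star$. The derivative is invertible on a dense subset of $W$, of full measure in finite dimension, and*
$$\|x-x^\star\|\le C\|F(x)\|^{1/\mu}\qquad(x\in W). \tag{3.1}$$

*In case* (P), *$W=V=\mathbb C^d$, and $\|x\|\,|\Delta(F(x))|\le C$ whenever $\|F(x)\|\le1$.*

*Proof.* *Case* (I). If $F'(x^\star)$ is invertible, use the inverse function theorem with $\mu=1$ and $\Delta=1$. Otherwise write $Y=Y_1\oplus Y_0$, where $Y_1$ is the range of $F'(x^\star)$. Identify both $Y_0$ and $\ker F'(x^\star)$ with $\mathbb C^k$. Let $\Pi$ be the projection onto $Y_1$ along $Y_0$, and let $Q$ be a bounded projection onto the kernel.

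The map $x\mapsto(a,z)=(\Pi F(x),Q(x-x^\star))$ has invertible derivative at $x^\star$. It provides holomorphic, bi-Lipschitz coordinates on a small product of balls. In these coordinates $F=a+\varphi(a,z)$ with $\varphi\in Y_0$. We may assume that $\varphi$ and its derivative are bounded.

Choose a small $\beta>0$ such that $\varphi(0,z)\ne0$ for $0<|z|\le\beta$. By Rouché's theorem there are an integer $\mu\ge1$ and a small ball $V$ about $0$ such that, for $y=a+b\in V$, the equation $\varphi(a,z)=b$ has exactly $\mu$ solutions $z_1(y),\dots,z_\mu(y)$ in $|z|<\beta$, counted with multiplicity, and none on $|z|=\beta$. Let $W$ consist of the points of the chart with $|z|<\beta$ and $F\in V$.

For a bounded holomorphic function $g$, the elementary symmetric functions of the numbers $g(a,z_i(y))$ are bounded on $V$. They are holomorphic on each finite-dimensional subspace containing $Y_0$, because $F|_W$ is proper over the part of $V$ in that subspace. Hence they are holomorphic on $V$.

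Apply this first to $g=\det\partial_z\varphi$, which vanishes exactly where $F'$ is not invertible. Put $\Delta(y)=\prod_i g(a,z_i(y))$. Sard's theorem for $\varphi(0,\cdot)$ shows that $\Delta\not\equiv0$. Thus $g\not\equiv0$, which gives the assertions on density and measure. If $\Delta(y)\ne0$, the $\mu$ preimages of $y$ are distinct and nondegenerate. Their local inverses account for all preimages of nearby points, so $F|_W$ is a covering there.

Next let $g$ be a coordinate of $z$. Its symmetric functions vanish at $y=0$, so they are $O(\|y\|)$. The roots of a monic polynomial of degree $\mu$ with such coefficients are $O(\|y\|^{1/\mu})$. Since also $\|a\|=O(\|y\|)$, we obtain (3.1).

*Case* (P). The components of $F$ are algebraically independent. Hence each coordinate function, and also $g=\det F'$, is algebraic over $\mathbb C(F_1,\dots,F_d)$. For the $i$-th coordinate choose a polynomial relation over $\mathbb C[F]$ with leading coefficient $a_i(F)\not\equiv0$. For $g$ choose one with constant coefficient $b(F)\not\equiv0$. Put $\Delta=b\,a_1\cdots a_d$.

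Over $\{\Delta\ne0\}$ we have $g\ne0$. The usual bound for the roots of a polynomial in terms of its coefficients shows that $F$ is proper over this set, and it gives the stated estimate. A proper local homeomorphism over this connected open set is a finite covering. It has at least one sheet because $\Delta\circ F\not\equiv0$. □

In case (I), $\mu$ is the multiplicity of $x^\star$. In case (P), it is the number of preimages of a generic point.

The *Newton path* of $x_0$ is the continuous curve $\chi:(0,1]\to D$, if it exists, with $\chi(1)=x_0$, $F(\chi(t))=tF(x_0)$ and $F'(\chi(t))$ invertible.

**Lemma 5.** *There is a set $S\subset W$, open and dense in case* (I) *and of full measure whenever the dimension is finite, such that the following hold for $x_0\in S$ and $v=F(x_0)$.*

(i) *We have $v\ne0$, and the Newton path of $x_0$ exists and lies in $W$.*

(ii) *There is a finite family of branches $\Gamma_i$ over a common ball $U(v,\delta)$, with indices $m_i$ of sum at most $\mu$, that has the following property. For each bounded set $E$, if $t>0$ and $\|w-v\|$ are small enough, every $x\in E\cap W$ with $F(x)=tw$ equals $\Gamma_i(s,w)$ for some $i$ and some $s$ with $s^{m_i}=t$.*

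*In case* (I) *the family is nonempty and $\Gamma_i(0,w)=x^\star$ for every $i$.*

*Proof.* Let $\Delta_q$ be the first nonzero homogeneous term of $\Delta$ at $0$. The function $\widetilde\Delta(t,y)=t^{-q}\Delta(ty)$ extends holomorphically to $t=0$, with value $\Delta_q(y)$. Put
$$V_0=\{v\in V\setminus\{0\}:\widetilde\Delta(t,v)\ne0\text{ for all }0\le t\le1\}.$$
This set is open. If $v\in V\setminus\{0\}$ and $\Delta_q(v)\ne0$, then $\widetilde\Delta(\cdot,v)$ has finitely many zeros in the closed unit disc, none at $0$. So $e^{i\phi}v\in V_0$ for all but finitely many $\phi\in[0,2\pi)$. It follows that $V_0$ is dense in $V$. In finite dimension, averaging over $\phi$ shows that it has full measure.

The map $F$ is a local diffeomorphism on a dense open subset of $W$, of full measure in finite dimension. Hence $W\cap F^{-1}(V_0)$ has the same properties in $W$. For its points, (i) follows by lifting the segment $(0,1]v$ to the covering.

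Fix $v\in V_0$. For small $\delta$ and $t_*$, the function $|\widetilde\Delta|$ is bounded away from zero on
$$Z=\{0<|t|<t_*\}\times U(v,\delta).$$
Pull the covering back by the map $(t,w)\mapsto tw$. The fundamental group of $Z$ is $\mathbb Z$. Each component of the pulled-back covering is therefore equivalent to $(s,w)\mapsto(s^{m_i},w)$, and $\sum m_i=\mu$. We obtain holomorphic maps $\Gamma_i$ into $W$ with
$$F(\Gamma_i(s,w))=s^{m_i}w,$$
which together give all preimages of $tw$ in $W$.

In case (I), take for $D_0$ a ball $U(x^\star,2\rho)$ on which C₁ holds, and take $W\subset U(x^\star,\rho)$. Then every $\Gamma_i$ is a branch, and $\Gamma_i(0,w)=x^\star$ by (3.1). Put $S=W\cap F^{-1}(V_0)$.

In case (P), Lemma 4 gives $\|\Gamma_i(s,w)\|\le C|s|^{-qm_i}$. So either $\Gamma_i$ extends holomorphically to $s=0$, or $\Gamma_i=s^{-k}\widetilde\Gamma_i$ with $k\ge1$, $\widetilde\Gamma_i$ holomorphic and $\widetilde\Gamma_i(0,\cdot)\not\equiv0$. Cover $V_0$ by countably many of the balls $U(v,\delta)$. Remove from $V_0$ the zero sets of all the resulting maps $\widetilde\Gamma_i(0,\cdot)$. This removes a null set. Let $S$ be the preimage of what remains.

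For a remaining vector $v$, the maps of the second kind tend to infinity as $(s,w)\to(0,v)$, so they leave every bounded set. The maps of the first kind become branches after shrinking their domains about $(0,v)$, with $D_0$ a large ball. This proves (ii). □

The next method searches for the index by testing residuals. It follows a parabola tangent to $F(x_0)$, which makes the direction of the residual converge to that of $F(x_0)$.

**Algorithm 6.** The input is $x_0$ and a radius $R\in(0,\infty]$. Put $v=F(x_0)$. Call $(x,t)\in D\times(0,1)$ *admissible* if
$$\|x-x_0\|<R,\qquad \|F(x)-tv\|\le t^2\log(1/t).$$
Perform the following run for $\ell=2$. Whenever a run is abandoned, start again with $\ell+1$.

*Step 1.* Put $z_0=x_0$ and
$$z_k=z_{k-1}-F'(z_{k-1})^{-1}\big(F(z_{k-1})-(1-k\ell^{-3})v\big),\qquad k=1,\dots,\ell^3-\ell^2.$$
Let $x$ be the last point and let $t=1/\ell$. Abandon the run if an operation is undefined or $(x,t)$ is not admissible.

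*Step 2.* Evaluate $F'(x)$ and put
$$\eta(h)=(1-h)tv+(1-h)^2\big(F(x)-tv\big).$$
For $M=1,2,4,\dots$, with $M\le\ell$, do the following.

- Compute $c_1,\dots,c_{6M}$ from (1.3), with $N=6M$ and $\theta=t^8$.
- For each integer $m\in(M/2,M]$, in increasing order, expand $x+\sum_jc_j(1-(1-h)^m)^j$ in powers of $h$. Delete the powers above $6m$ and set $h=1-t^{2/m}$. Call the result $x_+$.
- Accept $x_+$ if $(x_+,t^3)$ is admissible and $\|x_+-x\|\le1/\log(1/t)$.

At the first acceptance, replace $(x,t)$ by $(x_+,t^3)$ and begin Step 2 again. Skip any trial that requires a point outside $D$. Abandon the run if $F'(x)$ is not invertible or no trial is accepted.

**Theorem 7.** *Consider either of the following situations.*

(a) *Setting* (I) *holds, $r_0>0$ is sufficiently small, $x_0$ belongs to the open dense subset $S\cap U(x^\star,r_0)$ of $U(x^\star,r_0)$, and $R=1/\log(2+1/\|F(x_0)\|)$.*

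(b) *Setting* (P) *holds, $x_0$ belongs to the set $S$ of full measure, its Newton path is bounded, and $R=\infty$.*

*Then Algorithm 6 abandons only finitely many runs. The successive points $x_1,x_2,\dots$ at which the final run begins Step 2 converge to a zero $\bar x$ of $F$, and $\bar x=x^\star$ in case* (a). *Moreover,*

$$\lim_{n\to\infty}\frac{\|F(x_{n+1})\|}{\|F(x_n)\|^3}=\frac1{\|F(x_0)\|^2},\qquad \|x_n-\bar x\|=O\big(\|F(x_n)\|^{1/(2\mu)}\big). \tag{3.2}$$

*Each step $x_n\mapsto x_{n+1}$ uses one derivative. All but finitely many use at most $25\bar m$ values of $F$, where $\bar m\le\mu$ is the largest index in Lemma* 5(ii).

*Proof.* In case (a), $R\to0$ as $x_0\to x^\star$, while $\|x_0-x^\star\|=o(R)$ by (3.1). We choose $r_0$ so that $U(x^\star,r_0)\subset W$, $U(x_0,R)\subset W$ and $\|x_0-x^\star\|\le R/2$. In both cases, admissible points then lie in $W$, and each point $\Gamma_i(0,v)$ lies in $U(x_0,R)$. Constants below may depend on $F$ and $x_0$.

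*The trial with the correct index succeeds.* Fix a bounded set $E$. Let $(x,t)$ be admissible, with $x\in E$ and $t$ small. Put $z=t^{-2}(F(x)-tv)$, so that $\|z\|\le\log(1/t)$. By Lemma 5,
$$x=\Gamma(s,v+tz),\qquad s^m=t,$$
for one of the branches $\Gamma$, of index $m\le\bar m$. In particular, $F'(x)$ is invertible. Define
$$\zeta(h)=\Gamma\big((1-h)s,\ v+(1-h)^mtz\big),\qquad H=\Big(\frac{\delta}{t\log(1/t)}\Big)^{1/m}.$$
For small $t$ we have $H>4$ and $H|s|<r$. Hence $\zeta$ is holomorphic and uniformly bounded on $|1-h|<H$, and
$$F(\zeta(h))=\eta\big(1-(1-h)^m\big).$$

Using the principal root, put $\xi(h)=\zeta(1-(1-h)^{1/m})$ for $|h|<1$. Then $\xi(0)=x$ and $F\circ\xi=\eta$. Let $M$ be the power of two with $m\le M<2m$. By (2.1) and Lemma 1, the vectors $c_1,\dots,c_{6M}$ are well defined and are within $O(t^7)$ of the Taylor coefficients of $\xi$.

Near $h=0$ we have $\zeta(h)=\xi(1-(1-h)^m)$. Therefore the coefficients of the trial polynomial are within $O(t^7)$ of those of $\zeta$, up to degree $6m$. The Cauchy estimates on $|h|=H/2$ give
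$$x_+=\zeta(1-t^{2/m})+O\big(t^7+H^{-6m-1}\big)=\zeta(1-t^{2/m})+o(t^6).$$
Consequently $F(x_+)=t^3v+t^6z+o(t^6)$, and for small $t$
$$\|F(x_+)-t^3v\|\le t^6\log(1/t^3).$$

By (2.1),
$$\|x-\Gamma(0,v)\|+\|x_+-\Gamma(0,v)\|=O\big((t\log(1/t))^{1/m}\big). \tag{3.3}$$
Thus also $\|x_+-x_0\|<R$ and $\|x_+-x\|\le1/\log(1/t)$ for small $t$. All these estimates are uniform in $x\in E$. So there is $t_E>0$ such that, whenever $t\le t_E$, the trial with the correct index passes the test.

*Step 1 succeeds for large $\ell$.* The Newton path $\chi$ is bounded, so for small $t$ it lies on the branches of Lemma 5. By (2.1) and compactness away from $t=0$,
$$\|F'(\chi(t))^{-1}\|\le C/t\qquad(0<t\le1).$$
Hence $\chi'=F'(\chi)^{-1}v$ is $O(\ell)$ on $[1/\ell,1]$. Also, C₁ holds on a ball containing a uniform neighbourhood of the path.

Put $\tau_k=1-k\ell^{-3}$ and suppose that $\|z_{k-1}-\chi(\tau_{k-1})\|\le\ell^{-2}$. Then $\|z_{k-1}-\chi(\tau_k)\|=O(\ell^{-2})$. For large $\ell$, the Banach lemma gives $\|F'(z_{k-1})^{-1}\|=O(\ell)$. The error estimate for a Newton step now yields
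$$\|z_k-\chi(\tau_k)\|\le\tfrac K2\|F'(z_{k-1})^{-1}\|\,\|z_{k-1}-\chi(\tau_k)\|^2=O(\ell^{-3}).$$
The constants do not depend on $k$ or $\ell$, so the induction closes for large $\ell$. The last point $x$ satisfies $F(x)=v/\ell+O(\ell^{-3})$. In case (a) it tends to $x^\star$ as $\ell\to\infty$. Thus $(x,1/\ell)$ is admissible for large $\ell$.

*Some run never ends.* The accepted moves in Step 2 of a run have total length at most $\sum_{n\ge0}3^{-n}/\log\ell<3$. For large $\ell$, all accepted points therefore lie in the fixed bounded set $E$ of points within distance $4$ of the path. If also $\ell\ge\max(2\mu,1/t_E)$, the run is never abandoned.

*The final run.* Consider the first run that is never abandoned; its $\ell$ need not be large. Its points form a Cauchy sequence, with limit $\bar x$ say. Its parameters satisfy $t_{n+1}=t_n^3$, and admissibility gives $F(x_n)=t_n(v+o(1))$. This proves the first part of (3.2).

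Apply the first part of the proof to the bounded set $\{x_n\}$. There are finitely many points $\Gamma_i(0,v)$, so for large $n$ the one occurring in (3.3) is $\bar x$. Hence $\bar x$ is a zero, equal to $x^\star$ in case (a), and the second part of (3.2) follows.

For large $n$ the search stops at some $m\le\bar m$, with $M<2m$. It has then used one derivative and at most
$$6(1+2+4+\dots+M)+m\le25m$$
values of $F$. □

**Remark 8.**

(1) For a proper polynomial map every Newton path is bounded. Theorem 7(b) then gives third order convergence from almost every point of $\mathbb C^d$.

(2) In case (b), the limit need not be isolated. Neither a local error bound nor a condition on the second derivative is assumed.

(3) Theorem 7 concerns complex starting points. We do not estimate $r_0$ or the work done before the final run.

(4) The nodes in (1.3) are extremely small, and we make no claim of stability in fixed precision. The proofs use them only to approximate Taylor coefficients. If $F$ can be evaluated on truncated power series, those coefficients can instead be computed exactly with the same single derivative.

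## 4. Optimality of the Order

Let $N\ge m\ge1$ and $0<\varepsilon\le1/2$, and give $\mathbb C^{2N+1}$ the Euclidean norm. For orthonormal vectors $e_1,\dots,e_{N+1}$, write $a_j=\langle a,e_j\rangle$ and define

$$F(a)=a+\big((a_1+\varepsilon)^m-a_1\big)e_1-a_1\sum_{j=1}^Na_je_{j+1}. \tag{4.1}$$

Thus $F_1=(a_1+\varepsilon)^m$ and $F_{j+1}=a_{j+1}-a_1a_j$ for $1\le j\le N$.

This map has a branch of index $m$ with $v=e_1$, $\delta=1/2$ and $r=1$. Its coordinates are
$$a_1=-\varepsilon+s\,w_1^{1/m},\qquad a_{j+1}=a_1a_j+s^mw_{j+1},$$
and its component orthogonal to the $e_j$ is that of $s^mw$. We have $0=\Gamma(\varepsilon,e_1)$ and $\|F(0)\|=\varepsilon^m$.

All constants in **(C)** can be chosen independently of $\varepsilon$ and of the $e_j$. So for $1<p<(N+1)/m$ and small $\varepsilon$, one step of (1.4) from $0$ gives $\|F(x_+)\|\le2\|F(0)\|^p$ for all these maps. The next theorem shows that no exponent above $(N+1)/m$ is possible.

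By a *step with $N$ values* from $x$ we mean a deterministic rule of the following form. It receives $F(x)$ and $F'(x)$. It chooses $y_2,\dots,y_N$ successively, receiving the value of $F$ at each. It then returns a point $x_+$. The choices may depend arbitrarily on the information received.

**Theorem 9.** *Let $N\ge m\ge1$. There is $c>0$, depending only on $N$, with the following properties.*

(a) *For every step with $N$ values from $0$ and every $\varepsilon\in(0,1/2]$, some map* (4.1) *satisfies*
$$\|F(x_+)\|\ge c\,\|F(0)\|^{(N+1)/m}.$$

(b) *Let $G$ be the single map obtained from* (4.1) *with $\varepsilon=0$ and the standard basis. Suppose that a step chooses each new point, including $x_+$, in*
$$x+\operatorname{span}\{G'(x)^{-1}G(y):y\text{ already evaluated}\},$$
*as* (1.2) *and* (1.4) *do. Then, from $x=(\varepsilon,\varepsilon^2,\dots,\varepsilon^{N+1},0,\dots,0)$ with $0<\varepsilon\le1/2$,*
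$$\|G(x_+)\|\ge c\,\|G(x)\|^{(N+1)/m}.$$

*Proof.* We first show that

$$a_{N+1}=0\quad\Longrightarrow\quad\|F(a)\|\ge N^{-1}(\varepsilon/2)^{N+1}. \tag{4.2}$$

This is clear if $\|F(a)\|\ge(\varepsilon/2)^m$. Otherwise $|a_1+\varepsilon|<\varepsilon/2$, so $\varepsilon/2<|a_1|<1$. The telescoping identity
$$\sum_{j=1}^Na_1^{N-j}F_{j+1}(a)=a_{N+1}-a_1^{N+1}$$
then gives (4.2).

(a) We use a resisting oracle argument. Fix $e_1$, and write $y_{N+1}=x_+$. The data $F(0)$ and $F'(0)$ do not depend on $e_2,\dots,e_{N+1}$. When the rule has chosen $y_j$, where $2\le j\le N+1$, choose a unit vector $e_j$ orthogonal to
$$e_1,\dots,e_{j-1},\ y_2,\dots,y_j.$$
There are at most $2N$ such constraints, so this is possible.

All of $e_j,\dots,e_{N+1}$ will be orthogonal to $y_j$. By (4.1), $F(y_j)$ therefore depends only on $e_1,\dots,e_j$, and it can be supplied before the later vectors are chosen. At the end $\langle x_+,e_{N+1}\rangle=0$, and (4.2) applies.

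(b) Let $F$ be (4.1) with the standard basis. Define an invertible affine map $T$ by
$$(Ta)_j=\sum_{i=0}^j\binom ji\varepsilon^{j-i}a_i\qquad(1\le j\le N+1),$$
where $a_0=1$ and the remaining coordinates are unchanged. Then $T0=x$ and $G_1(Ta)=F_1(a)$. Pascal's rule gives
$$G_{j+1}(Ta)=\sum_{i=1}^j\binom ji\varepsilon^{j-i}F_{i+1}(a)\qquad(1\le j\le N).$$
Thus $G\circ T=BF$, where $B$ is unitriangular and $\|B^{-1}\|$ is bounded in terms of $N$. Also $\|G(x)\|=\varepsilon^m$.

The span condition is preserved by this change of variables, so we may work with $F$ at $0$. There $F'(0)$ is diagonal, $F(0)\in\operatorname{span}(e_1)$, and $F$ maps $\operatorname{span}(e_1,\dots,e_j)$ into $\operatorname{span}(e_1,\dots,e_{j+1})$. By induction, the returned point lies in $\operatorname{span}(e_1,\dots,e_N)$. Now (4.2) gives the result. □

For $m=1$ the bound is $N+1$, the classical order of Newton's method with a frozen derivative [19]. At index $m$, a superlinear residual exponent in this model requires $N\ge m$, and Theorem 2 shows that $N=m$ suffices. Theorem 9 concerns the residual after one step. It does not bound the R-order of the error, and it does not cover methods with memory.

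## 5. Examples

The calculations in this section are exact.

**Example 10.** We take a singular variant of the integral equation in [1]. On the complex space $C[0,1]$, define
$$F(u)(\tau)=u(\tau)-\tau\int_0^1\lambda\big(3u(\lambda)-5u(\lambda)^3\big)\,d\lambda.$$
The operator $F'(0)$ is the identity minus a projection of rank one. Every zero has the form $u=a\tau$, and $F(a\tau)=a^3\tau$. So $0$ is the only zero, and setting (I) holds.

On the line $u=a\tau$, method (1.2) multiplies $a$ by $\frac59+\frac{\theta}{81}$. It is only linearly convergent there for the range $0<\theta<2$ considered in [1].

The equation $F(u)=tw$ is equivalent to $u=tw+a\tau$ with
$$5\int_0^1\lambda\big(tw(\lambda)+a\lambda\big)^3d\lambda=3t\int_0^1\lambda w(\lambda)\,d\lambda.$$
With $t=s^3$ and $a=sb$, this becomes $b^3=3\int_0^1\lambda w\,d\lambda+O(s^2)$. The implicit function theorem gives a branch of index three whenever $\int_0^1\lambda v\,d\lambda\ne0$. On it, method (1.4) with $m=3$, $N=9$ and $p=3$ has order three.

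**Example 11.** Let $F(x,y)=(x^2-y^3,\ xy)$ on $\mathbb C^2$. Its only zero is the origin, which has multiplicity five and corank two. If $v_1\ne0$, there are two branches:

| Index | Substitution | Equations for $\alpha,\beta$ |
|---|---|---|
| 2 | $x=s\alpha,\ y=s\beta$ | $\alpha^2-s\beta^3=w_1,\ \alpha\beta=w_2$ |
| 3 | $x=s^2\alpha,\ y=s\beta$ | $s\alpha^2-\beta^3=w_1,\ \alpha\beta=w_2$ |

Thus the index can depend on the starting point. The identities $y^5+F_1y^2-F_2^2=0$ and $x^2=F_1+y^3$ show that $F$ is proper. By Theorem 7(b), Algorithm 6 converges to the origin with order three from almost every point of $\mathbb C^2$.

**Example 12.** Put $u=y-x^2$ and $F(x,y)=(xu,\ u^3)$. The zeros fill the parabola $u=0$, and $\det F'=3u^3$. At the origin $F'$ vanishes. No Lipschitz error bound holds there, since $\|F(0,y)\|=|y|^3$.

If $u_0\ne0$, the Newton path is $x=t^{2/3}x_0$, $u=t^{1/3}u_0$, which is bounded and tends to the origin. Theorem 7(b) gives third order convergence to a zero from almost every starting point, although no zero is isolated.
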